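\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\poly}{\operatorname{poly}}

\title{Semi-Lexinvariant Language Models:\\ Efficient Prediction of Local Languages\\ from a Random Fraction of Stable Tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lexinvariant language model treats tokens as anonymous symbols. Huang et al.\ showed that such a model can match any language after a context nearly linear in the vocabulary size $d$, but their predictor sums over $d!$ relabelings. We ask what it takes to reach this rate in polynomial time. Call a language model \emph{$k$-local} if each next-token probability depends on the repetition pattern of the text and on the identities of at most $k$ adaptively chosen tokens. Every $k$-gram model is $k$-local. We prove that when a known random $\eta$-fraction of the vocabulary keeps its identity, an explicit predictor with $d^{O(k)}$ operations per token has expected log-loss regret $O(k\,\eta^{-(k-1)}d\log d)$ against any given $k$-local model, on every text. For fixed $k$ and $\eta$ this recovers the near-linear rate in polynomial time. Up to an arbitrarily small constant loss per token, the result extends to stationary languages with bounded past--future information and to Transformers with bounded depth, heads and norms. We then prove two conditional lower bounds for polynomially small $\eta$. Under the hypergraph planted clique conjecture, the exponent $k-1$ is optimal for $k$-local models. Under sparse LPN, an explicit $k$-gram language needs exponent at least $k-2$, and efficient fully lexinvariant models need context $d^{k/2-o(1)}$.
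\end{abstract}

\section{Introduction}

A standard language model (LM) recognizes each token by a stable embedding. Huang, Zelikman, Chen, Wu, Valiant and Liang \cite{huang} asked whether this is necessary. They studied \emph{lexinvariant} LMs, which cannot distinguish \texttt{a b b c} from \texttt{z q q m}, and proved that averaging any language over all permutations of its vocabulary gives a lexinvariant LM that predicts accurately after $\tilde O(d)$ tokens. Statistically, then, the whole lexicon can be replaced by context.

Their theorem says nothing about whether a model of feasible size can do this. The average has $d!$ terms, and finding the most likely permutation is NP-hard already for bigram models \cite{nuhn}. The obvious efficient alternative for a $k$-gram language is to forget the language and count $k$-grams in the context, which can take on the order of $d^k$ tokens. The same authors also proposed \emph{semi-lexinvariant} LMs, in which only some tokens lose their embeddings, and explored them empirically as a regularizer.

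We ask how much of the lexicon has to stay stable for an \emph{efficient} model to recover the rest from context. We call the stable tokens \emph{anchors}, and we assume the model knows which tokens they are. For every language that consults boundedly many token identities per prediction, we find that any constant fraction of the vocabulary is enough, provided it is chosen at random. Under standard hardness assumptions, having no anchors is not enough.

Our main theorem concerns $k$-local LMs, which may use the repetition pattern of the entire context but read at most $k$ identities for each probability. If each token is an anchor with probability $\eta$, we give a predictor with $d^{O(k)}$ operations per token whose expected total excess log loss, on any text with $m$ distinct tokens, is at most
\begin{equation}\label{eq:intro}
(2m\ln d+2)\left(1+\eta^{-1}+\dots+\eta^{-(k-1)}\right).
\end{equation}
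The language need not mix, its parameters need not be random, and its tokens need not be identifiable. The text need not be sampled from it, and the bound depends on the length of the text only through $m$.

We then apply the theorem to two classes that are not local: stationary languages with bounded past--future information, and softmax Transformers with bounded depth, heads and norms. In both cases, for fixed $\eta$ and fixed accuracy, a polynomial-time predictor needs only $O(d\log d)$ tokens of context.

Finally, we show that anchors cannot be dispensed with. Assuming that planted cliques in hypergraphs are hard to detect, \eqref{eq:intro} has the best exponent of $1/\eta$ that polynomial time allows for $k$-local LMs. Assuming that sparse noisy parities are pseudorandom, some $k$-gram language forces every efficient fully lexinvariant LM to use context $d^{k/2-o(1)}$. In this sense stable embeddings are a computational resource. They carry little information, but without them that information can be out of reach.

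\section{Semi-Lexinvariant Language Model}

Let $\V$ be a vocabulary of size $d\ge2$. An LM $p$ specifies a distribution $p(\cdot\mid x_{<t})$ on $\V$ for every prefix, and $p(x)=\prod_t p(x_t\mid x_{<t})$. For $S\subseteq\V$, an LM $q$ is \emph{$S$-lexinvariant} if
\[
q(\pi(v)\mid \pi(x_1),\dots,\pi(x_{t-1}))=q(v\mid x_1,\dots,x_{t-1})
\]
for every permutation $\pi$ of $\V$ that fixes each element of $S$. The case $S=\emptyset$ is full lexinvariance, and $S=\V$ imposes nothing. As in \cite{huang}, $q$ may be built with full knowledge of $p$. What it cannot know is which unanchored symbol stands for which token. For a text $x\in\V^T$ with $p(x)>0$, the \emph{regret} of $q$ is
\[
\Reg(q;x)=\ln\frac{p(x)}{q(x)}.
\]
An \emph{$\eta$-random} set, for $0<\eta\le1$, contains each token independently with probability $\eta$. It is always independent of the text.

The \emph{pattern} of a sequence is the partition of its positions into classes of equal tokens. This is exactly what a lexinvariant LM can see. We measure how much more an LM needs to see.

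\begin{definition}
An LM $p$ is \emph{$k$-local} if every pattern has a decision tree of depth at most $k$ with the following properties. Each internal node asks which token occupies one class of the pattern and has $d$ children. No class is asked about twice on a path. Each leaf holds a number in $[0,1]$. For every sequence $x_1,\dots,x_t$ with that pattern, truthful answers lead to a leaf holding $p(x_t\mid x_{<t})$.
\end{definition}

Every $k$-gram model is $k$-local. So is a skip-gram model on $k$ positions, and so is a fixed interpolation of a $k$-gram model with any cache or copying mechanism that uses only the pattern. The positions read may be far apart and may depend on earlier answers. We count one step down a tree, or one real arithmetic operation, as one operation.

\subsection{Efficient Convergence}

As an example, suppose that each token hides a bit, and that sentences are random triples whose bits usually have even parity. Without anchors this is a noisy 3-XOR problem, for which known efficient methods need about $d^{3/2}$ sentences. With anchors, roughly an $\eta^2$ fraction of the sentences contain two anchors and so give direct evidence about the third token.

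A general language offers no such help. Some tokens may never occur beside anchors, others may be distinguishable only through unanchored neighbors, and a few unanchored tuples may recur forever. Nevertheless the factor $\eta^{-(k-1)}$ suggested by the example always suffices.

\begin{theorem}\label{thm:main}
Let $p$ be a $k$-local LM with $k\ge1$. For every $S\subseteq\V$ there is an $S$-lexinvariant LM $q_S$, computable online with $O(kd^{2k+1})$ operations per token, such that the following holds. If $S$ is $\eta$-random, then for every text $x$ with $p(x)>0$ and $m$ distinct tokens,
\[
\E_S\,\Reg(q_S;x)\le(2m\ln d+2)\sum_{r=0}^{k-1}\eta^{-r}.
\]
\end{theorem}

We write $R_k(\eta)=(2d\ln d+2)\sum_{r<k}\eta^{-r}$ for the worst case $m=d$. For fixed $k$ and $\eta$, this is within a constant factor of the bound $\ln d!$ enjoyed by the average over all permutations. The theorem gives a polynomial-time counterpart of the convergence theorem of \cite{huang}.

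\begin{corollary}\label{cor:l1}
Let $p$ be $k$-local with $k\ge2$, let $0<\epsilon,\delta<1/2$, and put $J=\lceil\log_2(3/\delta)\rceil$. One can sample an $\eta$-random set $S$ and an $S$-lexinvariant LM $q$, using $O(Jkd^{2k+1})$ operations per token, such that
\[
\frac1T\sum_{t=1}^T\|p(\cdot\mid x_{<t})-q(\cdot\mid x_{<t})\|_1\le\epsilon
\]
with probability at least $1-\delta$ over $S$, $q$ and $x\sim p$, whenever $T\ge Ck\,(J/\eta)^{k-1}\epsilon^{-2}d\ln d$. Here $C$ is an absolute constant.
\end{corollary}

Both proofs are in Appendix~\ref{app:main}. The idea is to remove the questions in the trees one depth at a time, starting from the bottom. A question asked after $r$ others is replaced by a weighted average over its $d$ possible answers. To compute the weights, we treat the $r$ earlier answers as though they too were anchors. This makes the analysis exact, because adding $r$ given tokens to an $\eta$-random set has the same effect as conditioning on their being in it. The expected cost of removing depth $r$ is therefore $\eta^{-r}$ times the cost on those predictions whose first $r$ questions really concern anchors. On those predictions we face one small experts problem per token, costing $O(\log d)$ each.

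\subsection{Constructing the Predictor}\label{sec:construction}

A \emph{task} $(t,v)$ is to score the candidate $v$ at time $t$. Its tree is the tree of the pattern of $x_1,\dots,x_{t-1},v$. We say that a node \emph{asks about} the symbol occupying the class that it names. Scores need not sum to one, so we charge them the Poisson loss
\[
\ell_{t,v}(y)=\begin{cases}y-\ln y&\text{if }v=x_t,\\ y&\text{otherwise.}\end{cases}
\]

A \emph{glossary} $G$ is a partial map from symbols to claimed identities. It need not be correct or injective. We write $G[u\mapsto a]$ for $G$ with one more entry, and $\id_K$ for the correct glossary on $K\subseteq\V$. A task is \emph{active for $(G,r)$} if $G$ supplies the answers needed to take $r$ steps from the root of its tree. For such a task we define a score $\nu^r_G(t,v)\in[0,1]$, by downward induction on $r$, according to the node reached.

\begin{enumerate}
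\item If the node is a leaf, the score is its value.
\item If the node asks about a symbol in the domain of $G$, the score is $\nu^{r+1}_G(t,v)$.
\item Otherwise the node asks about a symbol $u$ outside the domain of $G$. Let $D_s=D_s(G,r,u)$ be the set of candidates $v'$ such that $(s,v')$ is active for $(G,r)$ and reaches a node asking about $u$. Introduce one expert for each identity $a\in\V$, and a null expert $\bot$:
\[
f^a_s(v')=\nu^{r+1}_{G[u\mapsto a]}(s,v'),\qquad f^\bot_s(v')=0\qquad(v'\in D_s).
\]
Give them prior weights $\omega(a)=d^{-2}$ and $\omega(\bot)=1-1/d$. The score is $\sum_a w_t(a)f^a_t(v)$, where $w_t$ is the distribution on $\V\cup\{\bot\}$ with
\begin{equation}\label{eq:weights}
w_t(a)\propto\omega(a)\exp\Big(-\sum_{s<t}\sum_{v'\in D_s}\ell_{s,v'}(f^a_s(v'))-\sum_{v'\in D_t}f^a_t(v')\Big).
\end{equation}
\end{enumerate}

The prediction is $q_S(v\mid x_{<t})\propto\nu^0_{\id_S}(t,v)$. Here and throughout, normalizing the zero vector gives the uniform distribution. The predictor thus consists of $k$ rounds of softmax averaging, and it never forms a global cipher key.

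\subsection{Beyond Local Languages}

Because Theorem~\ref{thm:main} holds for every text, it applies to any language that a local LM approximates in log loss. We give two examples, proved in Appendix~\ref{app:beyond}. The first uses the short-memory bound of Sharan, Kakade, Liang and Valiant \cite{sharan}.

\begin{corollary}\label{cor:stationary}
Let $p$ be stationary, and suppose the mutual information between any two adjacent blocks of tokens is at most $I$. For every $k\ge1$, the predictor $q_S$ built from the $k$-gram marginals of $p$, with $S$ $\eta$-random, satisfies
\[
\frac1T\,\E_S\,\E_{x\sim p}\Reg(q_S;x)\le\frac Ik+\frac{R_k(\eta)}T.
\]
\end{corollary}

A stationary hidden Markov model with $n$ states has $I\le\ln n$, whatever its mixing time.

For the second example, let $B\ge1$. An \emph{$(L,H,B)$-Transformer} has states in the unit ball of a Euclidean space of any dimension. They are given by embeddings $h^0_t=E(x_t)$ and, for layers $l\le L$ and heads $j\le H$, by
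\[
o^{l,j}_t=\sum_{s\le t}\operatorname{softmax}_s\!\big(b^{l,j}_{t,s}+\langle h^{l-1}_t,W^{l,j}h^{l-1}_s\rangle\big)\,h^{l-1}_s,\qquad
h^l_t=F_l(h^{l-1}_t,o^{l,1}_t,\dots,o^{l,H}_t).
\]
The output is $p(v\mid x_{\le t})\propto\exp(c_{t,v}+\langle U(v),h^L_t\rangle)$, and the first token has any fixed distribution. We require $\|W^{l,j}\|_{\rm op}\le B$ and $\|U(v)\|\le B$, and that each $F_l$ be efficiently computable and $B$-Lipschitz in each argument. The position biases $b$ and output biases $c$ are unrestricted and may mask entries with $-\infty$.

\begin{corollary}\label{cor:transformer}
For all $L,H,B$ and $\epsilon>0$ there is a $k$, independent of the width, the vocabulary and the context length, with the following property. For every $(L,H,B)$-Transformer $p$, one can sample an $\eta$-random set $S$ and a polynomial-time $S$-lexinvariant LM $q$ such that $\E\,\Reg(q;x)\le\epsilon T+R_k(\eta)$ for every $x\in\V^T$ with $p(x)>0$.
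\end{corollary}

The constant $k$ here is very large and enters the exponent of the running time, so this corollary is qualitative.

\section{Computational Limits}

\subsection{Trading Anchors for Computation}

Anchors can always be guessed. Let $q'_S(x)$ be the average of $q_S(\pi(x))$ over all permutations $\pi$. This LM is fully lexinvariant. Since $q_S(\pi(x))$ depends on $\pi$ only through the restriction of $\pi^{-1}$ to $S$, the average has at most $d^{|S|}$ equally weighted terms, one of which is $q_S(x)$. Hence $q'_S$ costs at most $d^{|S|}$ times as much to compute as $q_S$, and its regret is larger by at most $|S|\ln d$. At $S=\V$ it is the predictor of \cite{huang}. The next two results show, conditionally, that no polynomial-time method removes the anchors at a comparable price in regret.

Their proofs, in Appendices~\ref{app:hpc} and~\ref{app:lpn}, use only that permutations fixing $S$ preserve the joint law of the predictions. They therefore also cover networks that draw fresh random embeddings for unanchored tokens.

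\subsection{Optimality of the Exponent}

\begin{assumption}[Hypergraph planted clique \cite{luozhang}]\label{as:hpc}
Fix $k\ge2$ and $\xi>0$. Consider testing a uniformly random $k$-uniform hypergraph on $N$ vertices against one with a clique planted on $\lfloor N^{1/2-\xi}\rfloor$ uniformly chosen vertices. For every randomized polynomial-time test, the two error probabilities sum to more than $1/2$ for all large $N$.
\end{assumption}

For $k=2$ this is the usual planted clique conjecture.

\begin{theorem}\label{thm:hpc}
Fix $k\ge2$, a rational $\gamma\in(0,1]$ and $\delta>0$, and let $\eta=d^{-\gamma}$. Under Assumption~\ref{as:hpc}, no randomized $\poly(d)$-time algorithm does the following for all large $d$. Given access to the trees of any $k$-local LM $p$ and a length $T\le d^k$, it selects a set $S$ with $\E|S|\le\eta d$ and evaluates an $S$-lexinvariant LM $q$ such that
\[
\E\,\Reg(q;x)\le d^{1-\delta}\eta^{-(k-1)}\qquad\text{for every }x\in\V^T\text{ with }p(x)>0.
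\]
\end{theorem}

Thus, under the assumption, Theorem~\ref{thm:main} is optimal up to a factor $d^{o(1)}$ throughout this range of $\eta$. This holds even against algorithms that choose their anchors after inspecting the language.

\subsection{An Explicit Hard Language}

Theorem~\ref{thm:hpc} concerns worst-case texts and counts the time spent studying $p$. Our second bound concerns a fixed language and text sampled from it, and it allows unlimited training.

\begin{assumption}[Sparse LPN \cite{alekhnovich}; see \cite{daojain}]\label{as:lpn}
Fix $K\ge3$ and $\xi>0$, and let $z\in\{0,1\}^n$ be uniform. A sample is a uniform $K$-subset of $[n]$, labeled by the parity of $z$ on it, with the label flipped with probability $1/10$. Polynomial-size circuits have advantage $o(1)$ in distinguishing $\lfloor n^{K/2-\xi}\rfloor$ independent samples from samples with uniform labels.
\end{assumption}

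\begin{theorem}\label{thm:lpn}
Fix $k\ge3$, $\gamma\in(0,1/2]$ and $\delta>0$, and let $\eta=d^{-\gamma}$. There is an explicit $k$-gram model $p$, which is also a $(1,1,2k)$-Transformer, for which Assumption~\ref{as:lpn} implies the following. If $|S|\le\eta d$, if $q$ is an $S$-lexinvariant LM computed by circuits of size $\poly(d)$, and if $d\le T\le d^{1-\delta}\eta^{-(k-2)}$, then for all large $d$,
\[
\frac1T\sum_{t=1}^T\E_{x\sim p}\|p(\cdot\mid x_{<t})-q(\cdot\mid x_{<t})\|_1\ge\frac1{7k}.
\]
\end{theorem}

Take $\gamma=1/2$. Then efficient fully lexinvariant LMs still have constant error at context length $d^{k/2-\delta}$, and $\sqrt d$ anchors do not change this. On the same language, a constant fraction of random anchors gives any fixed accuracy at context length $O(d\log d)$.

\section{Related Work}

\subsection{Lexinvariance and Decipherment}
The definition of lexinvariance, the permutation average and the idea of keeping some embeddings stable are due to Huang et al.\ \cite{huang}. In their semi-lexinvariant experiments the model is not told which tokens were altered, whereas our model knows $S$. Nuhn and Ney \cite{nuhn} proved hardness of finding the best cipher key. That does not imply hardness of prediction, which needs no key.

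\subsection{Online Local Learning}
The closest theory is Christiano's online local learning \cite{christiano}, where each of $n$ items has one of $L$ labels and each round involves $k$ items. For $k=2$, Awasthi, Charikar, Lai and Risteski \cite{awasthi} obtained regret $O(\sqrt{nLT})$ and showed that the polynomial dependence on $L$ is necessary under planted clique. Our proof of Theorem~\ref{thm:hpc} adapts their encoding of clique vertices as labels. For larger $k$ and constant $L$, Christiano obtained $O(\sqrt{n^{\lceil k/2\rceil}T})$, and he also raised the case of adaptively chosen items. With a random constant fraction of the comparator's labels revealed, our method gives $O(\sqrt{nT\log L})$ against oblivious adversaries for every fixed $k$ (Appendix~\ref{app:local}).

\subsection{Seeds and Advice}
Extending the labels of a random sample to the remaining items, and guessing the sample when it is not given, goes back to work on dense constraint problems \cite{akk,ggr}. Seeds are known to make the matching of correlated random graphs tractable \cite{mosselxu}. Randomly revealed labels have also been studied as advice for Max-Cut and Max-$k$-Lin \cite{cohenaddad,ghoshal}. There, near-optimal solutions are obtained under degree assumptions, and Max-4-Lin remains conditionally hard even at high degree \cite{ghoshal}. Theorem~\ref{thm:main} shows that prediction needs no such restrictions.

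\subsection{Sequential Prediction}
Our basic averaging step is an instance of Vovk's aggregating algorithm \cite{vovk}, and the recursive use of mixtures is familiar from context-tree weighting \cite{ctw}. The conditioning identity that we use is the Bernoulli form of the Mecke equation, which also underlies the sampling lemma of G\"artner and Welzl \cite{gw}. What is new is a hierarchy of learners, indexed by hypothetical glossaries, to which this identity applies exactly.

\section{Conclusion}
For languages of bounded locality, a known random constant fraction of stable tokens makes the near-linear convergence of lexinvariant models achievable in polynomial time. The price $\eta^{-(k-1)}$ has the optimal exponent under hypergraph planted clique. For $k$-gram models specifically, our bounds leave the exponent between $k-2$ and $k-1$. We also leave open the case where the model does not know which tokens are stable, and whether gradient training finds a predictor as good as ours.

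\appendix

\section{Proof of Efficient Convergence}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q_S$ be the predictor of Section~\ref{sec:construction}. Its scores at time $t$ depend only on $x_{<t}$, so it is an LM.

\emph{Invariance.} Rename all symbols by a permutation $\pi$, replacing each task $(t,v)$ by $(t,\pi(v))$ and each glossary $G$ by $G\circ\pi^{-1}$. The patterns, the trees and the answers given along each walk are unchanged. By downward induction on $r$, so are the scores. If $\pi$ fixes each element of $S$, then $\id_S\circ\pi^{-1}=\id_S$. Hence $q_S$ is $S$-lexinvariant.

\emph{Running time.} A glossary needed at depth $r$ consists of $\id_S$ and at most $r$ further entries, so there are at most $2d^{2r}$ of them. For each of these with $r<k$, and each $u$ and $a$, store the sum over $s<t$ in \eqref{eq:weights}. At time $t$, walking the $d$ current trees takes $O(kd)$ operations per pair $(G,r)$. The sets $D_t(G,r,u)$ are disjoint as $u$ varies, so for $r<k$ the weights, scores and updates take $O(d^2)$ operations per pair. The total is $O(kd^{2k+1})$. Each depth amplifies small relative errors by a factor $O(Td)$, so polynomially many bits of precision suffice.

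\emph{Regret.} Fix $x$ with $p(x)>0$. For a task $\tau=(t,v)$, let $u_{\tau,1},\dots,u_{\tau,n_\tau}$ be the symbols asked about on the truthful path of its tree. They are distinct, $n_\tau\le k$, and they do not depend on $S$. Put $A_{\tau,r}=\{u_{\tau,1},\dots,u_{\tau,r}\}$. The task is active for $(\id_K,r)$ exactly when $r\le n_\tau$ and $A_{\tau,r}\subseteq K$. In that case define
\[
\lambda_{\tau,r}(K)=\ell_\tau\big(\nu^r_{\id_K}(\tau)\big),
\]
and, when also $r<n_\tau$,
\[
\Delta_{\tau,r}(K)=\lambda_{\tau,r}(K)-\lambda_{\tau,r+1}(K\cup\{u_{\tau,r+1}\}).
\]
Lemma~\ref{lem:level} below shows that these numbers are finite and that, for every $K$ and $r$,
\begin{equation}\label{eq:level}
\sum_{\tau:\ n_\tau>r,\ A_{\tau,r}\subseteq K}\Delta_{\tau,r}(K)\le2m\ln d+2.
\end{equation}

Write $\nu_t(v)=\nu^0_{\id_S}(t,v)$ and $p_t=p(\cdot\mid x_{<t})$. Since $\ln y\le y-1$ and $\sum_vp_t(v)=1$,
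\[
\ln\frac{p_t(x_t)}{q_S(x_t\mid x_{<t})}=\ln\frac{p_t(x_t)}{\nu_t(x_t)}+\ln\sum_v\nu_t(v)\le\sum_v\big[\ell_{t,v}(\nu_t(v))-\ell_{t,v}(p_t(v))\big].
\]
The truthful leaf of $\tau=(t,v)$ holds $p_t(v)$. The term in brackets therefore equals $\lambda_{\tau,0}(S)-\lambda_{\tau,n_\tau}(S\cup A_{\tau,n_\tau})$, which telescopes. Summing over $t$ gives
\begin{equation}\label{eq:telescope}
\Reg(q_S;x)\le\sum_{r=0}^{k-1}\ \sum_{\tau:\ n_\tau>r}\Delta_{\tau,r}(S\cup A_{\tau,r}).
\end{equation}

For a fixed set $A$, the law of $S\cup A$ is the law of $S$ conditioned on $A\subseteq S$. That event has probability $\eta^{|A|}$. Since $|A_{\tau,r}|=r$,
\[
\E_S\,\Delta_{\tau,r}(S\cup A_{\tau,r})=\eta^{-r}\,\E_S\big[\mathbf 1\{A_{\tau,r}\subseteq S\}\,\Delta_{\tau,r}(S)\big].
\]
This is an identity, so the signs of the individual terms do not matter. Sum it over $\tau$ and apply \eqref{eq:level} with $K=S$. The $r$th inner sum in \eqref{eq:telescope} then has expectation at most $\eta^{-r}(2m\ln d+2)$, which proves the theorem.
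\end{proof}

\begin{lemma}\label{lem:mix}
Let $\omega$ be a positive prior on a finite set of experts, let $D_t\subseteq\V$, and let $f^a_t\in[0,1]^{D_t}$. Put $\mathcal L_t(f)=\sum_{v\in D_t}\ell_{t,v}(f(v))$ and $\bar f_t=\sum_aw_t(a)f^a_t$, with $w_t$ as in \eqref{eq:weights}. Then for every expert $a$,
\[
\sum_{t\le T}\mathcal L_t(\bar f_t)\le\sum_{t\le T}\mathcal L_t(f^a_t)+\ln\frac1{\omega(a)}.
\]
\end{lemma}

\begin{proof}
We may assume the right side is finite. Then $\Phi_t=\sum_b\omega(b)\exp(-\sum_{s\le t}\mathcal L_s(f^b_s))$ is positive for all $t\le T$, and $\Phi_0=1$. Let $\mu(b)$ be the share of expert $b$ in $\Phi_{t-1}$, and write $|f|$ for the sum of the entries of $f$. With $Z=\sum_b\mu(b)e^{-|f^b_t|}$ we have $w_t(b)=\mu(b)e^{-|f^b_t|}/Z$. Jensen's inequality gives
\[
e^{|\bar f_t|}\le\sum_bw_t(b)e^{|f^b_t|}=1/Z.
\]
If $x_t\notin D_t$, then $e^{-\mathcal L_t(\bar f_t)}=e^{-|\bar f_t|}\ge Z=\Phi_t/\Phi_{t-1}$. If $x_t\in D_t$, then
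\[
e^{-\mathcal L_t(\bar f_t)}\ge Z\bar f_t(x_t)=\sum_b\mu(b)e^{-|f^b_t|}f^b_t(x_t)=\Phi_t/\Phi_{t-1}.
\]
Hence $\sum_t\mathcal L_t(\bar f_t)\le-\ln\Phi_T$. Keeping only the term of $a$ in $\Phi_T$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:level}
In the proof of Theorem~\ref{thm:main}, every $\lambda_{\tau,r}(K)$ is finite and \eqref{eq:level} holds.
\end{lemma}

\begin{proof}
Finiteness requires only that tasks of the form $(t,x_t)$ receive positive scores under correct glossaries. We use downward induction on $r$. A truthful leaf holds $p(x_t\mid x_{<t})>0$, and case 2 of the construction is immediate. In case 3, the expert $a=u$ uses the correct glossary $\id_{K\cup\{u\}}$. By induction its past losses are finite and its current score is positive. It therefore has positive weight, and the average is positive.

To prove \eqref{eq:level}, group the tasks in the sum by the symbol $u=u_{\tau,r+1}$. If $u\in K$, every term of the group is zero by case 2. If $u\notin K$, the group is exactly $\{(t,v):v\in D_t(\id_K,r,u)\}$. Its sum is $\sum_t[\mathcal L_t(\bar f_t)-\mathcal L_t(f^u_t)]$ for the experts of case 3. By Lemma~\ref{lem:mix} this is at most $2\ln d$. We use this bound for the $m$ symbols that occur in $x$.

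If $u$ does not occur in $x$, a task can ask about $u$ only when $u$ is its candidate, and this candidate is never the next token. On such a group the null expert has zero loss and the expert $u$ has nonnegative loss. Lemma~\ref{lem:mix} with $a=\bot$ bounds the sum by $\ln\frac d{d-1}\le\frac2d$. There are at most $d$ such symbols.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:l1}]
Choose $\eta'$ with $1-(1-\eta')^J=\eta$, so that $\eta'\ge\eta/J$. Draw independent $\eta'$-random sets $S_1,\dots,S_J$. Their union $S$ is $\eta$-random, and $q(x)=\frac1J\sum_jq_{S_j}(x)$ is $S$-lexinvariant. Put $R=(2d\ln d+2)k(J/\eta)^{k-1}$ and $\rho=\Reg(q_{S_1};x)$.

We have $\E_x\E_{S_1}e^{-\rho}\le1$. So, except with probability $\delta/3$, the text satisfies $\E_{S_1}e^{-\rho}\le3/\delta$. Fix such a text. By Jensen's inequality the negative part of $\rho$ has mean at most $\ln(1+3/\delta)\le\ln(4/\delta)$. By Theorem~\ref{thm:main} the positive part then has mean at most $R+\ln(4/\delta)$. Markov's inequality and independence show that, except with probability $2^{-J}\le\delta/3$, some $q_{S_j}$ has regret at most twice this amount. In that case
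\[
\Reg(q;x)\le2R+2\ln(4/\delta)+\ln J.
\]

Now fix $q$, write $q_t=q(\cdot\mid x_{<t})$, and let $\alpha_t=\sum_v\sqrt{p_t(v)q_t(v)}$. This is almost surely positive, since $q$ is positive on the support of $p$. The product $\prod_t\alpha_t^{-1}\sqrt{q_t(x_t)/p_t(x_t)}$ has mean one under $p$. Hence, except with probability $\delta/3$,
\[
\sum_t\ln(1/\alpha_t)\le\tfrac12\Reg(q;x)+\ln(3/\delta).
\]
Cauchy--Schwarz gives $\|p_t-q_t\|_1^2\le4(1-\alpha_t^2)\le8\ln(1/\alpha_t)$. Since $R\ge J$, we conclude that $\sum_t\|p_t-q_t\|_1^2=O(R)$ with probability at least $1-\delta$. The average $L_1$ error is then $O(\sqrt{R/T})$.
\end{proof}

\section{Stationary Languages and Transformers}\label{app:beyond}

\begin{proof}[Proof of Corollary~\ref{cor:stationary}]
We recall the short argument behind \cite{sharan}. Let $p_k$ predict each token by its conditional law under $p$ given the preceding $k-1$ tokens, or given all preceding tokens if there are fewer. It is $k$-local and is positive on the support of $p$. By stationarity, the entropies $H_t=H(x_t\mid x_{<t})$ are nonincreasing, and
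\[
I\ge I(x_{<t}\,;\,x_t,\dots,x_{t+k-1})=\sum_{j=1}^k(H_j-H_{t+j-1})\ge k(H_k-H_t).
\]
Thus $\E_x\ln\frac{p(x)}{p_k(x)}=\sum_{k<t\le T}(H_k-H_t)\le TI/k$. Add the bound of Theorem~\ref{thm:main} for $p_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transformer}]
We sparsify attention by sampling, as in Maurey's argument. For each layer $l$, head $j$ and position $t$, independently draw $n$ positions with replacement from $\operatorname{softmax}_s(b^{l,j}_{t,s})$. These draws do not depend on the text. Define approximate states $\tilde h^l_t$ by attending only to the drawn positions, with logits $\langle\tilde h^{l-1}_t,W^{l,j}\tilde h^{l-1}_s\rangle$. Fix a text and put $e_l=\max_t\E\|\tilde h^l_t-h^l_t\|$, so that $e_0=0$.

Consider one head, and let $\sigma_s=\langle h^{l-1}_t,W^{l,j}h^{l-1}_s\rangle\in[-B,B]$. Its exact output is $o=Y/Z$, where $Y$ and $Z$ are the means of $e^{\sigma_s}h^{l-1}_s$ and $e^{\sigma_s}$ over one drawn position. Its approximate output is a ratio $\tilde o=\tilde Y/\tilde Z$ of sample means. Since $\|o\|\le1$ and $\tilde Z\ge e^{-B}$,
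\[
\|\tilde o-o\|\le e^B\big(\|\tilde Y-Y\|+|\tilde Z-Z|\big).
\]
With exact states, sampling contributes at most $e^B/\sqrt n$ in expectation to each of the two errors. The draws are independent of the lower layers. So passing to approximate states adds at most $2Be^Be_{l-1}$ to the error in $Z$, and at most $(2B+1)e^Be_{l-1}$ to the error in $Y$. The Lipschitz bound on $F_l$ now gives
\[
e_l\le C_0(e_{l-1}+n^{-1/2}),\qquad C_0=6HB^2e^{2B},
\]
and hence $e_L\le LC_0^Ln^{-1/2}$.

Let $\tilde p$ be the LM that uses $\tilde h^L_t$ in its output layer. It has the same support as $p$, and each next-token log probability changes by at most $2B\|\tilde h^L_t-h^L_t\|$. With $n=\lceil(2BLC_0^L/\epsilon)^2\rceil$ we get $\E\ln(p(x)/\tilde p(x))\le\epsilon T$.

For fixed draws, $\tilde h^L_t$ depends on the tokens in at most $(1+Hn)^L$ known positions. The logit of the candidate needs one more identity. The normalizing constant is a sum over the whole vocabulary and needs no further identities. So $\tilde p$ is $k$-local with $k=1+(1+Hn)^L$, and its leaves are efficiently computable. Apply Theorem~\ref{thm:main} to $\tilde p$.
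\end{proof}

\section{Proof of Optimality}\label{app:hpc}

\begin{proof}[Proof of Theorem~\ref{thm:hpc}]
Suppose such an algorithm exists. Decreasing $\delta$ only weakens its guarantee, so assume $\delta<\gamma$. Fix a rational $\theta\in(0,\delta/k)$ and set
\[
g=\lceil10\eta d\rceil,\quad b=\lfloor d/g\rfloor,\quad n=\lfloor b^{1-\theta}\rfloor,\quad N=nb,\quad\kappa=\lfloor N^{1/2-\theta/8}\rfloor,\quad M=\binom nk.
\]
Then $b=\Theta(1/\eta)$, $d=\poly(N)$ and $\kappa/n=\Omega(b^{\theta/4})$. Also $gM=\Omega(d^{1-k\theta}\eta^{-(k-1)})$, so the assumed regret bound $R=d^{1-\delta}\eta^{-(k-1)}$ satisfies
\begin{equation}\label{eq:small}
R+d\ln d=o(gM).
\end{equation}

\emph{Transversals.} Identify the $N$ vertices with $[n]\times[b]$. A \emph{transversal} is a set $\{(i,a_i):i\in[n]\}$ with distinct $a_i$. We claim that a uniform $\kappa$-set contains one except with probability $e^{-d^{\Omega(1)}}$. Except with probability $e^{-\Omega(\kappa)}$, it can be coupled to contain a set that includes each vertex independently with probability $\kappa/(2N)$. Choose the $a_i$ greedily from that set. Each row has at least $b/2$ unused columns, so it fails with probability at most $e^{-\kappa/(4n)}$. A union bound proves the claim.

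\emph{The language.} Given an input hypergraph, choose $c^*\in[g]$ uniformly and call the input $X_{c^*}$. For each $c\ne c^*$, generate an independent planted instance $X_c$. Let $\{(i,a_{c,i})\}$ be the lexicographically first transversal in its planted clique, and reject if there is none. For each $c$ and each $e=\{i_1<\dots<i_k\}\subseteq[n]$, draw a uniform bit $y_{c,e}$ and define a table on $[b]^k$ by
\[
F_{c,e}(a_1,\dots,a_k)=y_{c,e}\oplus\mathbf 1\big[\{(i_1,a_1),\dots,(i_k,a_k)\}\notin X_c\big].
\]
Identify part of $\V$ with $g$ blocks $\{c\}\times[b]$. The LM $p$ first writes a preamble with positions $(c,i)\in[g]\times[n]$, where position $(c,i)$ holds an independent uniform token of block $c$. It then writes one section of $M$ tokens for each $c$, with one token for each $e$. To write this token, it reads the identities $(c,a_1),\dots,(c,a_k)$ at positions $(c,i_1),\dots,(c,i_k)$ and repeats the token at position $(c,\,1+F_{c,e}(a_1,\dots,a_k))$. If an answer lies outside block $c$, it uses the value $0$ for $F_{c,e}$. The pattern shows whether a candidate repeats a given position, so $p$ is $k$-local. The length is $T=gn+gM\le d^k$.

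\emph{The test.} Run the algorithm on $p$ to obtain $S$ and $q$. Form a text $x'$ as follows. Its preamble has the token $(c,a_{c,i})$ at position $(c,i)$ for $c\neq c^*$, and the placeholder $(c^*,i)$ at position $(c^*,i)$. Its token for $(c,e)$ repeats position $(c,1+y_{c,e})$. Let $\Lambda$ be the log loss of $q$ on section $c^*$ of $x'$. Declare the input planted if $\Lambda\le M/2$.

\emph{Null case.} Distinct entries of the tables $F_{c^*,e}$ use distinct potential hyperedges. These tables are therefore uniform and independent of the bits $y_{c^*,e}$. It follows that these $M$ bits are independent of $q$ and of the text before section $c^*$. Hence $\E e^{-\Lambda}\le2^{-M}$, and $\Pr[\Lambda\le M/2]\le e^{M/2}2^{-M}=o(1)$.

\emph{Planted case.} Condition on all $g$ planted cliques having transversals, an event of probability $1-o(1)$. Define $x$ like $x'$, but using the first transversal of the planted clique in block $c^*$ as well. Every table then evaluates to its bit $y_{c,e}$, so $p(x)=b^{-gn}\ge d^{-d}$. The expected total log loss of $q$ on $x$ is thus at most $R+d\ln d$.

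The $g$ instances are independent and identically distributed, so $c^*$ is independent of $(p,x,S,q)$. By \eqref{eq:small} and Markov's inequality, the loss on section $c^*$ of $x$ exceeds $M/2$ with probability $o(1)$. Moreover, $S$ meets block $c^*$ with probability at most $\E|S|/g\le1/10$. When it does not, $x'$ is the image of $x$ under a permutation fixing each element of $S$, and $q$ has the same losses on both texts.

The two error probabilities therefore sum to at most $1/10+o(1)$ for infinitely many $N$. This contradicts Assumption~\ref{as:hpc}.
\end{proof}

\section{Proof for the Explicit Language}\label{app:lpn}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
We may assume $\delta<1/2$. Implied constants may depend on $k$.

\emph{The language.} Let $N=\lfloor d^\gamma/\sqrt{2k}\rfloor$, $g=\lfloor d/(2kN^2)\rfloor\ge1$ and $\beta=0.18$. Identify part of $\V$ with $g$ disjoint blocks, each a copy of $[k]\times[N]^2\times\{0,1\}$. Within a block, call $(r,u)\in[k]\times[N]^2$ a \emph{variable} of slot $r$. It has the two tokens $(r,u,0)$ and $(r,u,1)$. The text consists of independent sentences that visit the blocks in cyclic order. A sentence is
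\[
(1,u_1,y_1),\dots,(k,u_k,y_k),
\]
where $u_1,\dots,u_k,y_1,\dots,y_{k-1}$ are independent and uniform, and $y_1\oplus\dots\oplus y_k$ is an independent Bernoulli$(\beta)$ bit.

This is a $k$-gram model. To write it as a Transformer, embed each token as its bit $y\in\mathbb R$ and attend uniformly to the last $k-1$ positions. Let $F_1$ be piecewise linear in the attention output, with value $(-1)^j$ at $j/(k-1)$. Put $U=\frac12(-1)^y\ln\frac{1-\beta}\beta$ on slot $k$ and $U=0$ elsewhere, and let the output bias select the block and the slot.

Call a block \emph{good} if it contains at most $2\eta d/g=O(N)$ anchors. At least half of the blocks are good. Fix a position $t\le T$ that ends a sentence in a good block. We will show that
\begin{equation}\label{eq:position}
\E\|p(\cdot\mid x_{<t})-q(\cdot\mid x_{<t})\|_1\ge\tfrac12-\beta-o(1).
\end{equation}
The $o(1)$ is uniform in $t$, because a circuit can hard-wire the position with the smallest error. Since $T\ge d$ and $gk=o(d)$, such positions make up at least a $1/(2k)-o(1)$ fraction of the text. As $0.16>1/7$, the theorem follows.

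\emph{Equations needed.} In the block of position $t$, call a variable \emph{free} if neither of its tokens is an anchor. In each slot, a fraction $O(1/N)$ of the variables are not free. The \emph{type} of a sentence of this block is the set $Q\subseteq[k]$ of slots in which its variable is free. The block has at most $T/g+1=O(N^{k-2\delta})$ sentences, where we used $d\ge N^2$. So the expected number of type $Q$ is $O(N^{|Q|-2\delta})$. With probability $1-o(1)$, there are none of type $\emptyset$ and $o(N^{|Q|-\delta})$ of each other type.

\emph{Equations available.} We produce equations of every type from a single instance by adding colliding samples, as in \cite{bkw,bh}. Use Assumption~\ref{as:lpn} with $K=2k$, $\xi=\delta/2$ and $2kN$ secret bits $z_{r,i}$, where $(r,i)\in[2k]\times[N]$. Keep the samples with exactly one index in each of the $2k$ rows. With probability $1-o(1)$, this leaves a separate batch of $M=\Theta(N^{k-\delta/2})$ samples for each nonempty $Q\subseteq[k]$.

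Sort the batch for $Q$ into $N^{2k-|Q|}$ bins according to the indices in rows outside $Q$. The number of bins is $\omega(M)$, so the first half of the batch occupies at least $M/4$ bins with probability $1-o(1)$. Pair samples of the second half greedily with samples of the first half in the same bin. Until $M/8$ pairs are formed, each attempt succeeds with probability at least $M/(8N^{2k-|Q|})$. With probability $1-o(1)$ we obtain $\Omega(N^{|Q|-\delta})$ disjoint pairs.

For $u=(i,i')$ define $s_{r,u}=z_{r,i}\oplus z_{r,i'}$. The pairing ignores the indices in rows of $Q$. Adding the two samples of each pair therefore gives independent equations with uniform $(u_r)_{r\in Q}$ and label
\[
\bigoplus_{r\in Q}s_{r,u_r}\oplus\text{Bernoulli}(\beta),
\]
since $\beta=2\cdot\frac1{10}\cdot\frac9{10}$. If the input labels are uniform, so are these labels. Discard the equations containing a variable that is not free. With probability $1-o(1)$, $\Omega(N^{|Q|-\delta})$ equations remain for each $Q$.

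\emph{The distinguisher.} Generate a text up to position $t$. Sentences of other blocks are drawn from $p$. For a sentence of our block, draw its type $Q$ and its non-free variables from their true law. Take its free variables from a fresh equation for $Q$, and draw its $k$ bits uniformly subject to their parity being the label of that equation. By the counts above, the probability that a required equation is unavailable is $o(1)$. Finally, of the two tokens of the variable at position $t$, guess the one to which $q$ gives more probability, breaking ties by a fair coin. Accept if the guess is correct.

If the labels are uniform, the bit at position $t$ is uniform given its variable and the preceding text. The acceptance probability is then $1/2+o(1)$.

If the labels are noisy parities, the generated text is within total variation $o(1)$ of $\pi_s(x)$. Here $x\sim p$ is independent of $s$, and $\pi_s$ swaps the two tokens of each free variable with $s_{r,u}=1$. This permutation fixes each element of $S$, so the guess succeeds on $\pi_s(x)$ with the same probability as on $x$. Given $x_{<t}$, the two tokens of each of the $N^2$ variables of slot $k$ have probabilities $(1-\beta)/N^2$ and $\beta/N^2$. Always guessing the likelier one succeeds with probability $1-\beta$. A variable on which $q$ does not strictly prefer the likelier token lowers this by at most $(1-2\beta)/N^2$, and it contributes at least that much to the $L_1$ error. The acceptance probability is therefore at least
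\[
1-\beta-\E\|p(\cdot\mid x_{<t})-q(\cdot\mid x_{<t})\|_1-o(1).
\]
The distinguisher has size $\poly(d)=\poly(N)$, so Assumption~\ref{as:lpn} gives \eqref{eq:position}.
\end{proof}

\section{Online Local Learning with Revealed Labels}\label{app:local}

There are $n$ items with a fixed labeling $z\in[L]^n$. In round $t$ the learner is shown $k$ distinct items and outputs a distribution on $[L]^k$. It then sees a loss function $c_t:[L]^k\to[0,1]$ and pays its expected value. The items and loss functions are fixed in advance.

\begin{theorem}
Given the restriction of $z$ to an $\eta$-random set of items, a learner using $(nL)^{O(k)}$ operations per round has expected regret against $z$, over $T$ rounds, at most
\[
\Big(\tfrac12\,kTn\ln L\sum_{r<k}\eta^{-r}\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Use the construction of Section~\ref{sec:construction} with one task per round, and with restrictions of $z$ as the correct glossaries. The tree asks for the labels of the $k$ items in order, and each leaf holds the point mass on the answers given. In case 3, drop the null expert and average the $L$ experts by exponential weights with rate $\zeta$. For linear losses in $[0,1]$, this rule has regret at most $\zeta^{-1}\ln L+\zeta T'/8$ over the $T'$ rounds in which it is used \cite[Theorem~2.2]{cbl}.

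Define $\Delta_{\tau,r}$ as in Appendix~\ref{app:main}, with the new losses. Grouping by item as in Lemma~\ref{lem:level} shows that \eqref{eq:level} holds for the terms $\Delta_{\tau,r}-\zeta/8$, with right side $\zeta^{-1}n\ln L$. Telescoping and the conditioning identity then bound the expected regret by
\[
\frac{\zeta kT}8+\frac{n\ln L}\zeta\sum_{r<k}\eta^{-r}.
\]
Optimizing $\zeta$ gives the claim. The glossaries are counted as before.
\end{proof}

\end{document}
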